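# Nested Polar Codes Over Finite Fields Use the Least Possible Nesting at Low Distortion and Low Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large the inner code of a nested code must be. For nondegenerate sources at low distortion, we find the exact trade-off between rate, distortion and the size of a coset code containing the codebook, over every finite Abelian group. For channels, we find the trade-off between rate and inner rate for all binary-input channels of capacity at least half a bit, and for all sufficiently clean channels over a finite field. Over finite fields, nested polar codes attain both trade-offs. Algebraic-geometry codes show that the restriction on the distortion cannot be dropped in general.

## I. Introduction

Polar codes attain the symmetric capacity of binary-input channels [1] and the symmetric rate-distortion function for binary reconstructions [2]. Honda and Yamamoto [3] adapted them to nonuniform distributions. Sahebi and Pradhan [4] reached the Shannon limits over any Abelian group of order $q$ with a pair of polar codes $\mathbb C_i\subseteq\mathbb C_o$. For a source $X$ with reconstruction $U$, the inner code has rate $\log q-H(U)$ and the outer code has rate $\log q-H(U|X)$. Random nested linear codes use the same rates [5].

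Only the difference of these two rates is transmitted. It is therefore natural to ask whether both codes could be made smaller, and what is lost when the inner rate is limited. Counting does not settle this. Only those shifts of $\mathbb C_i$ that lie in one shift of $\mathbb C_o$ need to contain typical words, and a structured outer code can contain far more typical words than a random one.

The converse results known to us concern a single code. Group codes can fall short of capacity [6], and a linear decoder cannot compress a Bernoulli source losslessly [7]. Wu [8, footnote 1] shows that a linear codebook for a Bernoulli($p$) source needs rate at least $R(D)/h_2(p)$, where $h_2$ is the binary entropy in bits. Achievable rates for Abelian group source codes are derived in [9], where the converse is left open. We know of no matching lower bound on the inner rate.

This paper proves such bounds at low distortion and low noise. The idea is that a coset code with an excess of typical words has many linear constraints on a random subset of its coordinates. These constraints remain visible through a clean channel, and so they cost rate. The first step is a version of Samorodnitsky's inequality [10], which was extended to larger alphabets in [11]. The second is a comparison with an erasure channel, in the direction opposite to that of [12], [13]. We prove both steps in the form needed.

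## II. Preliminaries

*1) Source and Channel Models:* All alphabets are finite, and $\mathbf G$ is an Abelian group of order $q\ge2$. A memoryless source $(\mathcal X,\mathbf G,p_X,d)$ has reconstruction alphabet $\mathbf G$, a finite distortion measure $d$ averaged over the block, and rate-distortion function $R(D)$. It is *nondegenerate* if each $x$ has a unique best reconstruction $g(x)$ and $g(X)$ has full support. Any source with full support on $\mathbf G$ and Hamming distortion is nondegenerate. We put $D_{\min}=\mathbb E\,d(X,g(X))$. A memoryless channel $(\mathbf G,\mathcal Y,W)$ has rows $W_x$ and symmetric capacity $\bar I(W)$.

*2) Groups and Nested Codes:* We call $\mathbf G$ *elementary* if it is the additive group of a finite field. A *coset code* is a shift of a subgroup of $\mathbf G^N$. A *code* is a pair $(\mathcal B,\mathbb C)$, where the codebook $\mathcal B$ is any subset of the coset code $\mathbb C$.

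A nested code with subgroups $\mathbb C_i\le\mathbb C_o$ is a special case. There $\mathbb C$ is a shift of $\mathbb C_o$, and $\mathcal B$ has one word in each shift of $\mathbb C_i$ inside $\mathbb C$, so that $|\mathbb C_i|=|\mathbb C|/|\mathcal B|$.

*3) Achievability for the Source Coding Problem:* Let $R(D,\kappa)$ be the least $R$ such that, for every $\epsilon>0$, some code satisfies
$$\tfrac1N\log|\mathcal B|\le R+\epsilon,\qquad \tfrac1N\log|\mathbb C|\le R+\kappa+\epsilon,\qquad \mathbb E\min_{u\in\mathcal B}d(X^N,u)\le D+\epsilon .$$
Thus $\kappa\ge0$ is the permitted inner rate.

*4) Achievability for the Channel Coding Problem:* Let $C(\kappa)$ be the supremum of the limiting rates $\frac1N\log|\mathcal B|$ of code sequences with $N\to\infty$, vanishing average error probability, and $\frac1N\log(|\mathbb C|/|\mathcal B|)\le\kappa+o(1)$.

*5) Channel Parameters:* For a distribution $p$ with full support on $\mathbf G$, a channel $W$ with input $\mathbf G$, and $\nu\in(0,\infty]$, define
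$$\tau(p)=\min_{\emptyset\ne B\subsetneq\mathbf G}\frac{\log p(B)}{\log(|B|/q)},\qquad 
\eta_\nu(p,W)=\inf_{\rho\ne p,\;V}\frac{\mathrm{KL}(\rho V\|pW)+\nu\,\mathrm{KL}(V\|W|\rho)}{\mathrm{KL}(\rho\|p)} .$$
Here $\rho$ is an input distribution, $V$ is a channel, and $\infty\cdot0=0$. We write
$$\eta=\eta_\infty=\inf_{\rho\ne p}\frac{\mathrm{KL}(\rho W\|pW)}{\mathrm{KL}(\rho\|p)} .$$
Then $0<\tau\le1$ and $\eta_\nu\le\eta\le1$. The uniform distribution has $\tau=1$, and a noiseless channel has $\eta=1$.

*6) Conditional Entropy Over a Group:* For $K\le\mathbf G$ and a finite Abelian group $A$, let $A_K$ be the subgroup generated by the images of $K$ under all homomorphisms $\mathbf G\to A$. Note that $(A\oplus A')_K=A_K\oplus A'_K$. For each divisor $m>1$ of the exponent of $\mathbf G$, put $c_m(K)=\log[\mathbb Z_m:(\mathbb Z_m)_K]$. Define
$$H_{\mathbf G}(U|X)=\max\Big\{\sum_m a_m\log m:\ a_m\ge0,\ \sum_m a_mc_m(K)\le H(U+K|X)\ \text{ for all }K\le\mathbf G\Big\}.\tag{1}$$
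This is a continuous function of $p_{XU}$. If $\mathbf G$ is elementary, only $K=0$ gives a nontrivial constraint, and $H_{\mathbf G}(U|X)=H(U|X)$. If $\mathbf G=\mathbb Z_{\ell^k}$ with $\ell$ prime, then $c_{\ell^i}(\ell^j\mathbf G)=\min(i,j)\log\ell$. It is then best to use $m=\ell^k$ alone, and
$$H_{\mathbf G}(U|X)=\min_{1\le j\le k}\tfrac kj\,H(U\bmod \ell^j\,|X).$$

*7) Nested Polar Codes:* The codes of [4] have the following limiting parameters.

- For a test channel $p_{U|X}$, the inner rate is $\log q-H(U)$, the outer rate is $\log q-H(U|X)$, and the distortion is $\mathbb E\,d(X,U)$.
- For a channel input $X$, the inner rate is $\log q-H(X)$, the outer rate is $\log q-H(X|Y)$, and the error probability vanishes. The input in [4] is capacity achieving, but the construction does not use this.

When $\mathbf G$ is elementary, the transversals in [4] can be taken to be subgroups. We fix all random choices at values no worse than average, and treat the $o(N)$ auxiliary channel uses as unconstrained coordinates. The result is a nested code in the above sense. We use [4] only to identify polar codes as optimal. All rate formulas below are proved independently of it.

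*8) Notation:* Logarithms are natural, and one bit is $\log2$. We write $S\sim s$ for a random subset of $\{1,\dots,N\}$ that contains each index independently with probability $s$. The restriction of $\mathbb C$ to $S$ is $\mathbb C_S$.

## III. The Lossy Source Coding Problem

This section establishes two theorems. The first gives the whole trade-off.

**Theorem III.1.** *For every finite Abelian group $\mathbf G$ and every nondegenerate source, there is $D_0>D_{\min}$ such that, for $D_{\min}\le D\le D_0$ and all $\kappa\ge0$,*
$$R(D,\kappa)=\min_{p_{U|X}:\ \mathbb E d(X,U)\le D}\ \max\big\{I(X;U),\ \log q-H_{\mathbf G}(U|X)-\kappa\big\}.\tag{2}$$
*If $\mathbf G$ is elementary, nested polar codes attain this rate.*

For elementary groups, the maximum in (2) equals $I(X;U)+[\log q-H(U)-\kappa]^+$. For $\mathbf G=\mathbb Z_{\ell^k}$, $\kappa=0$ and uniform $U$, it is the group mutual information of [9, Corollary IV.2].

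We do not compute $D_0$. At the Shannon limit, the second theorem gives an explicit condition.

**Theorem III.2.** *Suppose that the joint distribution $p_{XU}$ attaining $R(D)$ is unique and has no zero entries, and that*
$$\tau(p_U)+\eta(p_U,p_{X|U})>1 .$$
*Then $R(D,\kappa)=R(D)$ implies $\kappa\ge\log q-H(U)$. If $\mathbf G$ is elementary, the reverse implication also holds.*

For example, take a Bernoulli($0.3$) source with Hamming distortion $D=0.05$. Then $p_U(1)=5/18$ and $\tau\approx0.469$, and Lemma III.4 below gives $\eta\approx0.616$. Hence codebooks approaching $R(D)\approx0.595$ bit need a coset code of rate about $0.742$ bit to contain them. The bound of [8] is $0.675$ bit. Coset codes of rate $1-h_2(0.05)\approx0.714$ bit already reach this distortion, so no bound on unnested codes could give the result.

### A. Definitions and Lemmas

For a coset code $\mathbb C$, define
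$$r(\mathbb C_S)=|S|\log q-\log|\mathbb C_S|,\qquad \Delta_{\mathbb C}(s)=\mathbb E_{S\sim s}\,r(\mathbb C_S).$$
The function $\Delta=\Delta_{\mathbb C}$ is unchanged by shifts of $\mathbb C$. In this subsection, $p$ has full support.

**Lemma III.1.** *The function $\Delta$ is convex and $\Delta(0)=0$. For $0<t\le\tau(p)$,*
$$-\log p^N(\mathbb C)\ge\Delta(1)-\Delta(1-t).\tag{3}$$

*Proof:* The quantity $\log|\mathbb C_S|$ is the entropy of a uniform word of $\mathbb C$ restricted to $S$, so it is submodular in $S$. The derivative $\Delta''$ is a sum of expected second differences of $r(\mathbb C_S)$, and is therefore nonnegative.

Let $f\ge0$ be a function on $\mathbf G$ with maximum $f^*$ and uniform average $\bar f$. By the definition of $\tau$ and Jensen's inequality,
$$\sum_up(u)f(u)=\int_0^{f^*}p(f>z)\,dz\le\int_0^{f^*}\Big(\frac{|\{f>z\}|}{q}\Big)^tdz\le (f^*)^{1-t}\bar f^{\,t}.\tag{4}$$

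Let $M(\mathbb C)$ be the average of $\prod_jqp(u_j)$ over $u\in\mathbb C$. Then (3) says that $\log M(\mathbb C)\le\Delta_{\mathbb C}(1-t)$. We use induction on $N$, the case $N=0$ being trivial.

Let $\mathbb C'$ be the restriction of $\mathbb C$ to the first $N-1$ coordinates, and let $\mathbb C^u=\{v:(v,u)\in\mathbb C\}$. Suppose that $k$ of the sets $\mathbb C^u$ are nonempty. These are shifts of one subgroup $\mathbb C''$. Put $f(u)=\frac qkM(\mathbb C^u)$, with $f(u)=0$ if $\mathbb C^u$ is empty. Then $M(\mathbb C)=\sum_up(u)f(u)$ and $\bar f=M(\mathbb C')$. By (4) and the induction hypothesis,
$$\log M(\mathbb C)\le t\,\Delta_{\mathbb C'}(1-t)+(1-t)\Big[\Delta_{\mathbb C''}(1-t)+\log\frac qk\Big].$$
For $S\subseteq\{1,\dots,N-1\}$ we have $\mathbb C_S=\mathbb C'_S$ and $|\mathbb C_{S\cup\{N\}}|=k|\mathbb C''_S|$. Hence the right side equals $\Delta_{\mathbb C}(1-t)$. ∎

For an arbitrary pair of random vectors $(U^N,Y^N)$, define
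$$\mathcal E=\mathrm{KL}\big(P_{Y^N}\|(pW)^N\big)+\nu\,\mathrm{KL}\big(P_{Y^N|U^N}\|W^N|P_{U^N}\big).$$

**Lemma III.2.** *If $0\le s\le\eta_\nu(p,W)$, then $\mathbb E_{S\sim s}\,\mathrm{KL}(P_{U_S}\|p^{|S|})\le\mathcal E$.*

*Proof:* Assume $\mathcal E<\infty$. We use the telescoping argument behind the Csiszár sum identity [14]. Obtain $Z^N$ from $U^N$ by erasing each symbol with probability $1-s$, independently of everything else. Let $\pi$ be the output distribution of this erasure channel under the input $p$, and put
$$F_j=\mathrm{KL}\big(P_{Y_1^jZ_{j+1}^N}\,\|\,(pW)^j\times\pi^{N-j}\big).$$
Then $F_0$ is the left side of the claim, and $F_N$ is the first term of $\mathcal E$.

Given $T_j=(Y_1^{j-1},Z_{j+1}^N)$, let $\rho=P_{U_j|T_j}$ and $V=P_{Y_j|U_jT_j}$. The chain rule gives
$$\begin{aligned}F_{j-1}-F_j&=\mathbb E\big[s\,\mathrm{KL}(\rho\|p)-\mathrm{KL}(\rho V\|pW)\big]\\
&\overset{(a)}\le\nu\,\mathbb E\,\mathrm{KL}(V\|W|\rho)\\
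&\overset{(b)}\le\nu\,\mathbb E\,\mathrm{KL}\big(P_{Y_j|U^NY_1^{j-1}}\|W_{U_j}\big).\end{aligned}$$
Step (a) is the definition of $\eta_\nu$. Step (b) uses convexity to condition on all of $U^N$, and then the conditional independence of $Z^N$ and $Y^N$ given $U^N$. Summing over $j$ yields the second term of $\mathcal E$. ∎

All of our converses rest on the next lemma.

**Lemma III.3.** *Let $0<t\le\tau(p)$, $0<s\le\eta_\nu(p,W)$ and $s+t\ge1$. If $U^N$ takes values in a coset code $\mathbb C$, then*
$$\log|\mathbb C|-H(U^N)\ \ge\ \sum_{j=1}^N\mathbb E\log\big(qp(U_j)\big)-\frac{1-t}{ts}\,\mathcal E .$$

*Proof:* Since $\mathrm{KL}(P_{U^N}\|p^N)\ge-\log p^N(\mathbb C)$, inequality (3) gives
$$\log|\mathbb C|-H(U^N)\ge\sum_j\mathbb E\log\big(qp(U_j)\big)-\Delta(1-t).$$
Now apply (3) in the same way to each $\mathbb C_S$, and average over $S\sim s$. By Lemma III.2 and the convexity of $\Delta$,
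$$\mathcal E\ge\Delta(s)-\Delta\big(s(1-t)\big)\ge t\,\Delta(s).$$
Since $1-t\le s$, convexity also gives $\Delta(1-t)\le\frac{1-t}{s}\Delta(s)$. ∎

To estimate $\eta_\nu$, we write
$$\varphi(z)=z\log z-z+1=(z-1)^2\psi(z),\qquad\psi(z)=\int_0^1\frac{1-v}{1-v+vz}\,dv .$$
The function $\psi$ is continuous, positive and decreasing on $[0,\infty)$, and $\psi(0)=1$.

**Lemma III.4.**

*(i) $\eta_\nu(p,W)\to\eta(p,W)$ as $\nu\to\infty$.*

*(ii) Given $q$, $\mu>0$, $\nu\in(0,\infty]$ and $s<1$, there is $\epsilon>0$ with the following property. If $\min p\ge\mu$, and some function of the output of $W$ recovers an input drawn from $p$ with error probability at most $\epsilon$, then $\eta_\nu(p,W)\ge s$.*

*(iii) If $q=2$, then $\eta(p,W)=\min_u\mathrm{KL}(W_u\|pW)/\log(1/p(u))$.*

*Proof:* Put $\delta=\|\rho-p\|_1$. We use the identity
$$\mathrm{KL}(\rho\|p)=\sum_u\frac{(\rho(u)-p(u))^2}{p(u)}\,\psi\Big(\frac{\rho(u)}{p(u)}\Big)\tag{5}$$
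and the bounds $\delta^2/2\le\mathrm{KL}(\rho\|p)\le\delta^2/\min p$. Since $\eta_\nu\le1$, we need only consider pairs $(\rho,V)$ with
$$\nu\,\mathrm{KL}(V\|W|\rho)\le\mathrm{KL}(\rho\|p).\tag{6}$$
The error terms below are uniform over these pairs.

(i) Outputs with $pW=0$ also have $\rho V=0$ and can be discarded. By (6) and Pinsker's inequality, $\|\rho V-\rho W\|_1=O(\delta/\sqrt\nu)$. Also $\|\rho W-pW\|_1\le\delta$. Identity (5) on the output alphabet now gives $\mathrm{KL}(\rho V\|pW)=\mathrm{KL}(\rho W\|pW)+o(1)\delta^2$ as $\nu\to\infty$.

(ii) We may take $\nu$ finite. By data processing, we may also assume that the output is the estimate itself. Let $e_W$ and $e_V$ be the error probabilities of $W$ and $V$ under the input $\rho$, and let $\epsilon\to0$. Then $e_W\le\epsilon/\mu$. Since $\mathrm{KL}(V\|W|\rho)$ is bounded by (6), it follows that $e_V\to0$.

Divergence dominates squared Hellinger distance, so the Cauchy–Schwarz inequality gives
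$$\|\rho V-\rho W\|_1\le2\sum_{u\ne y}\rho(u)\,|V(y|u)-W(y|u)|\le2\sqrt{2(e_V+e_W)\,\mathrm{KL}(V\|W|\rho)}=o(1)\delta .$$
Moreover, $\|(\rho-p)W-(\rho-p)\|_1\le2\delta\epsilon/\mu$ and $\|pW-p\|_1\le2\epsilon$. Hence $\rho V-pW=\rho-p+o(1)\delta$, and (5) gives $\mathrm{KL}(\rho V\|pW)=\mathrm{KL}(\rho\|p)+o(1)\delta^2$.

(iii) Let $s$ be the stated minimum. Point masses show that $\eta\le s$. Put $W_z=(1-z)W_0+zW_1$ and
$$\Psi(z)=\mathrm{KL}(W_z\|pW)-s\,\mathrm{KL}(\mathrm{Bern}(z)\|p).$$
Differentiation gives
$$z(1-z)\Psi''(z)=1-s-\sum_y\frac{W_0(y)W_1(y)}{W_z(y)},$$
which is concave in $z$. Thus $\Psi''\ge0$ on an interval $J$, and $\Psi$ is strictly concave on either side of $J$.

We have $\Psi(0),\Psi(1)\ge0$, and $\Psi=\Psi'=0$ at $z=p(1)$. If $p(1)\notin J$, strict concavity would make $\Psi$ negative at an endpoint. So $p(1)\in J$ and $\Psi\ge0$ on $J$. Concavity then gives $\Psi\ge0$ on the rest of $[0,1]$. ∎

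The last lemma is the usual random covering argument.

**Lemma III.5.** *Fix $p_{XU}$ and let $W=p_{X|U}$. Suppose that $U^N\in\mathbb C$ has empirical distribution tending to $p_U$ in probability, and that its output through $W^N$ is within $o(1)$ of $p_X^N$ in total variation. Then, for every $\epsilon>0$, $\mathbb C$ contains codebooks of rate at most $I(X;U)+2\epsilon$ and distortion at most $\mathbb E\,d(X,U)+\epsilon+o(1)$.*

*Proof:* Write $I=I(X;U)$, and let $Q$ be the joint law of the output and $U^N$. Let $\mathcal T_x$ be the set of words $u$ with $d(x,u)\le\mathbb E\,d(X,U)+\epsilon$ and $W^N(x|u)\le e^{N(I+\epsilon)}p_X^N(x)$. By the law of large numbers, these conditions hold with $Q$-probability tending to one. Hence $\alpha(x)=Q(\{x\}\times\mathcal T_x)/p_X^N(x)$ tends to $1$ in $L^1(p_X^N)$.

Now $P(U^N\in\mathcal T_x)\ge\alpha(x)e^{-N(I+\epsilon)}$. Therefore $\lfloor e^{N(I+2\epsilon)}\rfloor$ independent copies of $U^N$ all miss $\mathcal T_{X^N}$ with probability $o(1)$. ∎

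### B. Source Coding: Proof of Achievability

We show that the right side of (2) is achievable for every source and every feasible $D$. The argument is a group version of the leftover hash lemma, and random homomorphisms are used similarly in [5], [9].

Fix $p_{XU}$, a maximizer $(a_m)$ in (1), and $\epsilon\in(0,1)$. Write $H_K=H(U+K|X)$. Let
$$A=\bigoplus_m\mathbb Z_m^{\lfloor(1-\epsilon)a_mN\rfloor},$$
so that $[A:A_K]\le e^{(1-\epsilon)NH_K}$. Let $h:\mathbf G^N\to A$ be a uniformly random homomorphism. If the entries of $v\in\mathbf G^N$ generate $K$, then $h(v)$ is uniform on $A_K$.

Let $(X^N,U^N)$ be i.i.d. with law $p_{XU}$, and fix a small $\delta>0$. Let $\mu_x$ be the conditional law of $U^N$ given $X^N=x$, restricted to those $u$ for which
$$P(U^N\in u+K^N\,|\,x)\le e^{-N(H_K-\delta)}\quad\text{for all }K\le\mathbf G .$$
Its total mass $|\mu_x|$ tends to one in probability. By the Cauchy–Schwarz inequality,
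$$\begin{aligned}\mathbb E_h\big\|h(\mu_x)-|\mu_x|\,\mathrm{Unif}(A)\big\|_1^2&\le\sum_{u,u'}\mu_x(u)\mu_x(u')\big(|A|\,P(h(u-u')=0)-1\big)\\
&\le\sum_{K\le\mathbf G}\big([A:A_K]-1\big)e^{-N(H_K-\delta)} .\end{aligned}$$
The terms with $H_K=0$ vanish, and the others tend to zero if $\delta$ is small enough.

So for some $h$, the pair $(X^N,h(U^N))$ is within $o(1)$ of $p_X^N\times\mathrm{Unif}(A)$ in total variation. In particular, $h$ is onto for large $N$. By averaging, there is a value $\sigma$ such that $U^N$ conditioned on $h(U^N)=\sigma$ satisfies the hypotheses of Lemma III.5. The coset code $h^{-1}(\sigma)$ has rate $\log q-(1-\epsilon)H_{\mathbf G}(U|X)+o(1)$. This proves achievability in both theorems.

For elementary $\mathbf G$, the nested polar code has the same two rates. If its inner rate exceeds $\kappa$, we transmit some of the symbols that its decoder would have recovered, until the inner rate falls to $\kappa$.

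### C. Source Coding: Proof of the Converse at the Shannon Limit

For any code, let $U^N$ be a nearest word of $\mathcal B$, chosen as a function of $X^N$. Let $\bar P$ be the average over $j$ of the law of $(X_j,U_j)$. The standard converse gives
$$\log|\mathcal B|\ge H(U^N)=I(X^N;U^N)\ge N I_{\bar P}(X;U).\tag{7}$$

Assume the hypotheses of Theorem III.2, and take a sequence of codes showing that $R(D,\kappa)=R(D)$. By (7) and uniqueness, $\bar P\to p_{XU}$ and $H(U^N)/N\to R(D)$.

Put $p=p_U$, $W=p_{X|U}$ and $t=\tau(p)$. By Lemma III.4(i), there is a finite $\nu$ with $s=\eta_\nu>1-t$. Apply Lemma III.3 with $Y^N=X^N$. The first term of $\mathcal E$ is zero, and since $W$ has no zero entries,
$$\frac{\mathcal E}{\nu N}=\frac{H(U^N)}N-H(X)-\mathbb E_{\bar P}\log W(X|U)\longrightarrow0 .$$
Hence $\frac1N\log|\mathbb C|\ge R(D)+\log q-H(U)-o(1)$. This proves Theorem III.2. ∎

### D. Source Coding: Proof of the Converse at Low Distortion

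Keep $U^N$ and $\bar P$ as above, and now let $(X,U)$ have law $\bar P$. Put
$$\mu=\tfrac12\min_uP(g(X)=u),\qquad t=\frac{\mu}{\log q}<1 .$$
Suppose that the code has distortion at most $D_1$. Since best reconstructions are unique, $P(U\ne g(X))=O(D_1-D_{\min})$, with a constant depending only on $d$.

For a proper subgroup $K$, let $\tilde U$, $\tilde U^N$ and $\tilde{\mathbb C}$ be the images of $U$, $U^N$ and $\mathbb C$ modulo $K$. Let $p$ be the law of $\tilde U$, and let $W=\bar P_{X|\tilde U}$. By Lemma III.4(ii), we can fix $D_1>D_{\min}$ so that, for every such code and every $K$,
$$\min p\ge\mu\qquad\text{and}\qquad\eta_t(p,W)\ge1-t .$$
Every proper subset $B$ has $p(B)\le1-\mu$, so $\tau(p)\ge t$.

Apply Lemma III.3 over $\mathbf G/K$ with $\nu=t$, $s=1-t$ and $Y^N=X^N$. Here
$$\frac{1-t}{ts}\,\mathcal E=NH(X|\tilde U)-H(X^N|\tilde U^N)=H(\tilde U^N)-NI(X;\tilde U).$$
The term $H(\tilde U^N)$ cancels, and we obtain
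$$N\log|\mathbf G/K|-\log|\tilde{\mathbb C}|\le N H(U+K|X).\tag{8}$$

Let $h:\mathbf G^N\to A$ be the quotient map by the subgroup of which $\mathbb C$ is a shift. The left side of (8) equals $\log[A:h(K^N)]$. This is at least $\log[A:A_K]$, because $h(K^N)\subseteq A_K$.

Write $A\cong\bigoplus_m\mathbb Z_m^{n_m}$, where each $m$ divides the exponent of $\mathbf G$. By (8), the numbers $a_m=n_m/N$ are feasible in (1), the constraint for $K=\mathbf G$ being trivial. Therefore
$$\log|\mathbb C|=N\log q-\log|A|\ge N\big(\log q-H_{\mathbf G}(U|X)\big).\tag{9}$$
Inequalities (7) and (9) hold for the same law $\bar P$. Take any $D_0\in(D_{\min},D_1)$. Letting $\epsilon\to0$ in the definition of $R(D,\kappa)$ and passing to a limit point of $\bar P$ proves Theorem III.1. ∎

### E. Source Coding: A Counterexample at High Distortion

**Proposition III.1.** *Over the field of order $q=3^{10}$, there are a source with full support and Hamming distortion, and a level $D$, with the following properties. The optimal test channel is unique and has $\log q-H(U)>0.999$ bit, but $R(D,\kappa)=R(D)$ for $\kappa=0.36$ bit. In particular, (2) fails.*

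*Proof:* Let $\chi$ be the quadratic character, let $\theta=0.005$, and put
$$p_X(x)=\frac{1+\theta\chi(x)}q,\qquad D=(1-\theta)\Big(1-\frac1q\Big).$$
Let $U$ be the square of a uniform field element, so that $p_U=(1+\chi)/q$. Let $W$ keep its input with probability $\theta$ and otherwise output a fresh uniform symbol. Then $p_UW=p_X$ and the distortion is $D$.

This pair attains equality in Fano's inequality, so it is optimal. Equality forces the backward channel to be $W$, and $W$ is invertible, so the optimum is unique. Also $\log q-H(U)=(1-1/q)\log2$.

We now use codes with large dual distance whose coordinatewise products span a small space, as in secure computation [15]. Since $q$ is a square, there are curves over $\mathbb F_q$ of genus $\gamma\to\infty$ with rational points $P_0,\dots,P_N$ and $N/\gamma\to\sqrt q-1=242$ [16]. Put $a=2\gamma+\lceil0.0051N\rceil$. Draw $f$ uniformly from the Riemann–Roch space $L(aP_0)$, and let $U_j=f(P_j)^2$.

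By the Riemann–Roch theorem, any set of at most $0.0051N$ of the values $f(P_j)$ is independent and uniform. The channel $W^N$ keeps at most that many symbols with probability tending to one. Hence its output is within $o(1)$ of $p_X^N$. By pairwise independence, the empirical distribution of $U^N$ tends to $p_U$. So Lemma III.5 applies.

Finally, $U^N$ lies in the linear code obtained by evaluating $L(2aP_0)$, whose dimension is at most $2a-\gamma+1$. Its limiting rate is at most $(3/242+0.0102)\log q<0.36$ bit. ∎

This codebook can be turned into a nested linear code. Take as inner code the kernel of a random linear hash whose rate is slightly above that of the codebook, and discard the words that collide. The expected distortion increases by $o(1)$.

## IV. Nested Polar Codes Attain the Optimal Trade-off on Low-Noise Channels

The counterpart of Theorem III.1 for channels is as follows.

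**Theorem IV.1.** *For each $q$ there is $\beta_q>0$ with the following property. Suppose that either*

*(i) $q=2$ and $W$ has capacity at least half a bit, or*

*(ii) $\bar I(W)\ge\log q-\beta_q$.*

*Then, for all $\kappa\ge0$,*
$$C(\kappa)\le\max\big\{I(X;Y):\ \log q-H(X)\le\kappa\big\}.\tag{10}$$
*If $\mathbf G$ is elementary, and in particular in case (i), equality holds and is attained by nested polar codes.*

Achievability by polar codes follows from Section II.7, but there is also a short direct proof. For elementary $\mathbf G$, take a linear syndrome of rate at most $H(X|Y)+\epsilon$ from which $X^N$ can be recovered given $Y^N$, with vanishing error probability [17]. For large $N$, at least $e^{N(H(X)-\epsilon)}$ words have conditional error probability $o(1)$. Some coset $\mathbb C$ of the kernel contains at least its proportional share of these words. They form a codebook with rate at least $I(X;Y)-2\epsilon$ and with $\frac1N\log(|\mathbb C|/|\mathcal B|)\le\log q-H(X)+\epsilon$.

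For the converse, fix $\lambda>0$. Let $p$ be an input distribution maximizing $I(X;Y)-\lambda(\log q-H(X))$, and let $L_\lambda$ be the maximum. By the minimax theorem, the right side of (10) is $\inf_{\lambda>0}(L_\lambda+\lambda\kappa)$. The entropy term forces $p$ to have full support, so stationarity gives
$$\mathrm{KL}(W_x\|pW)=L_\lambda+\lambda\log\big(qp(x)\big)\qquad\text{for all }x\in\mathbf G.\tag{11}$$
From now on, $t=\tau(p)$ and $s=\eta(p,W)$.

**Lemma IV.1.** *If*
$$s>0,\qquad s\ge1-t,\qquad\lambda(1-t)\le ts,\tag{12}$$
*then $C(\kappa)\le L_\lambda+\lambda\kappa$.*

*Proof:* Let $X^N$ be uniform on $\mathcal B$ and let $Y^N$ be the channel output. With $\nu=\infty$ we have $\mathcal E=\mathrm{KL}(P_{Y^N}\|(pW)^N)$, and
$$\begin{aligned}I(X^N;Y^N)&=\sum_j\mathbb E\,\mathrm{KL}(W_{X_j}\|pW)-\mathcal E\\
&\overset{(a)}=NL_\lambda+\lambda\sum_j\mathbb E\log\big(qp(X_j)\big)-\mathcal E\\
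&\overset{(b)}\le NL_\lambda+\lambda\log\frac{|\mathbb C|}{|\mathcal B|} .\end{aligned}$$
Here (a) is (11), and (b) follows from Lemma III.3 and (12). Fano's inequality completes the proof. ∎

It remains to verify (12) for every $\lambda>0$.

## V. Channel Coding: Proof for the Binary Case

Label the inputs so that $a=p(0)\ge b=p(1)$, and write $d_x=\mathrm{KL}(W_x\|pW)$. By (11),
$$d_0-d_1=\lambda\log(a/b)\ge0 .$$
Capacity is at most $\max_xd_x$, so $d_0\ge\frac12\log2$. By the definition of $\tau$ and Lemma III.4(iii),
$$t=\log_2\frac1a,\qquad1-t=\log_2(2a),\qquad s=\frac{d_1}{\log(1/b)} .$$

Let $\Pi=P(X=1|Y)$ under the input $p$. Then $d_1=\mathbb E\,\varphi(\Pi/b)$ and $d_0=\mathbb E\,\varphi((1-\Pi)/a)$. The ratio of the two integrands is
$$\frac{a^2\,\psi(\Pi/b)}{b^2\,\psi((1-\Pi)/a)},$$
which decreases in $\Pi$. Evaluating it at $\Pi=1$ gives
$$d_1\ge\Phi(b)\,d_0,\qquad\text{where }\ \Phi(b)=\varphi(1/b)=\frac{\log(1/b)-a}{b}.\tag{13}$$
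Thus $s>0$. Moreover $\Phi(b)\le1$, which means $b\ge1/e$. For capacity-achieving inputs, this is the bound of Majani and Rumsey [18].

*1) The Condition $s\ge1-t$:* By (13), it suffices to show that
$$\Phi(b)\ge2\log_2(2a)\log_2(1/b)\qquad\text{for }1/e\le b\le1/2 .\tag{14}$$
Put $z=\frac12-b\in[0,0.14]$. The function $\Phi$ is convex, and its tangent at $b=1/e$ gives
$$\Phi(b)\ge1+e-e^2b\ge0.023+7.38z\ge7.41z .$$
On the other side, $\log(2a)=\log(1+2z)\le2z/\sqrt{2a}$, and $\log(1/b)/\sqrt{2a}$ decreases in $b$. So the right side of (14) is at most
$$\frac{4z}{(\log2)^2\sqrt{2-2/e}}\le7.41z .$$

*2) The Condition $\lambda(1-t)\le ts$:* Since $4ab\le1$, we have $2\log(2a)\le\log(a/b)$. Hence $\lambda(1-t)\le(d_0-d_1)/(2\log2)$. By (13), it suffices to show that
$$\frac1{\Phi(b)}-1\le\frac{2\log(1/a)}{\log(1/b)}\qquad\text{for }1/e\le b\le1/2 .$$
Both sides increase in $b$. It is therefore enough to compare, on each of three intervals, the left side at the upper endpoint with the right side at the lower endpoint.

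| Interval for $b$ | Left side is at most | Right side is at least |
|---|---|---|
| $[1/e,\ 0.45]$ | $0.82$ | $0.91$ |
| $[0.45,\ 0.48]$ | $1.25$ | $1.49$ |
| $[0.48,\ 0.5]$ | $1.59$ | $1.78$ |

This proves case (i). ∎

We do not know whether (10) holds for all binary-input channels of capacity below half a bit.

## VI. Channel Coding: Proof for the General Case

Let $\beta=\log q-\bar I(W)$, and let $X$ have law $p$. Comparing $p$ with the uniform input in the definition of $L_\lambda$ gives
$$H(X|Y)+(1+\lambda)\big(\log q-H(X)\big)\le\beta .$$
The error probability of the MAP estimate of $X$ is at most $H(X|Y)$. Hence, when $\beta$ is below a constant depending only on $q$, Pinsker's inequality gives $\min p\ge1/(2q)$ and Lemma III.4(ii) gives $s\ge1/2$. Both bounds hold for all $\lambda$.

Put
$$\xi_x=-\log p(x)-\mathrm{KL}(W_x\|pW)=-\mathbb E\big[\log p_{X|Y}(x|Y)\,\big|\,X=x\big]\ge0 .$$
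The average of $\xi_x$ under $p$ is $H(X|Y)$, so $\xi_x\le2q\beta$. By (11), the quantity $(1+\lambda)\log p(x)+\xi_x$ does not depend on $x$. Consequently,
$$\omega:=\log\frac{\max p}{\min p}\le\frac{2q\beta}{1+\lambda}.$$
Every nonempty proper subset $B$ has $p(B)\le e^\omega|B|/q$ and $\log(q/|B|)\ge1/q$. Thus $1-t\le q\omega$, and
$$(1+\lambda)(1-t)\le2q^2\beta .$$
If in addition $\beta\le1/(8q^2)$, then $t\ge3/4$ and $\lambda(1-t)\le1/4$. Together with $s\ge1/2$, this gives (12) and proves case (ii). ∎
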